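# On the largest range of 1/N scaling in regularized quantum detector tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao et al. proved that kernel-regularized least squares for quantum detector tomography has mean squared error (MSE) $O(1/N)$ exactly when the detector satisfies a linear range condition. With informationally incomplete probe states this condition is restrictive, and it can fail even when the outcome probabilities determine the detector. In this paper we replace it by a weaker condition that accounts for positivity and completeness. For all probe states and kernels, we construct a physical regularized estimator whose MSE is $O(1/N)$ if and only if the weaker condition holds, and otherwise tends to an explicit positive limit. No estimator is even consistent on a strictly larger set. Every uniquely determined detector is covered, including examples in dimension $d$ where positivity-constrained Tikhonov regularization has MSE of order $N^{-1/2^{d-1}}$. The estimator also attains the local minimax rate at every nontrivial uniquely determined detector. Finally, we describe the error of the original estimator after its physical correction when the range condition fails, a case left open by Xiao et al.

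## 1 Introduction

Quantum computation, communication and sensing all end with a measurement, and their conclusions depend on an accurate model of the measuring device. Quantum detector tomography (QDT) obtains such a model from the response of the device to $N$ copies of known probe states. If the probe states span all Hermitian matrices, they are informationally complete (I.C.) and the problem is well understood. A two-stage algorithm with MSE $O(1/N)$ was given in [2], dimension-optimal error bounds in [3], and adaptive algorithms in [4].

For ill-conditioned or informationally incomplete (I.I.) probe states, regularization has long been used [5]. Its MSE was characterized by Xiao, Wang, Zhang, Dong, Yokoyama, Petersen and Yonezawa [1, Theorem 1]. Their estimate has MSE $O(1/N)$ precisely when $\theta_i\in R(S_iB)$. Here $\theta_i$ parameterizes the $i$-th detector element, $S_i$ is the kernel and $B$ is the normalized information matrix. Otherwise their least squares estimate is inconsistent, and the error after correction to a physical detector was left open.

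Work on state tomography shows that positivity can compensate for missing information [6,7]. When several states fit the data, one may be selected by entropy [8] or by distance to a prior [9]. The closest recent result is due to Yu, Shi, Chiribella and Zhao [10]. They proved that a state determined by its marginals obeys a Hölder stability bound with some exponent $\alpha$. They also characterized the case $\alpha=1$ and showed that otherwise $\alpha\le1/2$. Sturm's error bounds for linear matrix inequalities [11] give Hölder stability in general. These bounds yield an MSE of $O(N^{-\alpha})$, where $\alpha$ can be exponentially small in the dimension.

In this paper we show that neither the range condition nor linear stability is needed for the scaling $O(1/N)$. Our contributions are the following.

1. We give a regularized estimator whose MSE is $O(1/N)$ if and only if $\theta_i\in R(S_iB)+S_i(\Lambda+Z_i)$, where $\Lambda$ and $Z_i$ are multipliers for the physical constraints. No estimator can weaken this condition. On the set covered by [1] the bound is uniform (Theorem 1).
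2. We find the local minimax rate at uniquely determined detectors and show that the same estimator attains it. Because of zero-probability outcomes, the criterion for the rate $1/N$ is strictly weaker than the detector analogue of linear stability in [10] (Theorem 2).
3. We determine the limit of the MSE of the corrected estimator of [1], whenever the correction is defined at the limiting estimate (Proposition 1).
4. We exhibit detectors at which the estimator of [1] is inconsistent, its constrained convex version has MSE of order $N^{-1/2^{d-1}}$, and ours has MSE $O(1/N)$.

Several ingredients come from earlier work. Moving noisy data to a more degenerate stratum to restore Lipschitz dependence is an idea from numerical algebra [12]. A gap between pointwise and local minimax rates is known for finite mixtures [13]. Logarithmic penalties [14], Hellinger fitting [15] and Hellinger moduli [16] are standard. Our estimator is nonconvex, and we make no claim that it can be computed efficiently.

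Section 2 describes the model and Section 3 constructs the estimators. Section 4 characterizes their MSE, Section 5 gives examples, and Section 6 concludes.

**Notation.** $\mathbb H$ is the space of $d\times d$ Hermitian matrices with inner product $\operatorname{Tr}(AA')$, identified with $\mathbb R^{d^2}$. The norm $\|\cdot\|$ is the Euclidean (Frobenius) norm, also for tuples and arrays. $R(A)$ is the range of $A$, and $A_+$ is its positive part. Constants $C$ depend only on the probe states, the kernels, the number of outcomes and the number $\kappa$ below. Further dependence is shown by a subscript.

## 2 Preliminaries and problem formulation

### 2.1 Detectors and measurement data

A detector with $n\ge2$ outcomes is an element of the compact convex set

$$\mathcal P=\Big\{P\in\mathbb H^n: P_i\ge0,\ \sum_iP_i=I\Big\}.$$

Given probe states $\rho_1,\dots,\rho_M$, put

$$(\mathcal AP)_{ij}=\operatorname{Tr}(P_i\rho_j),\qquad \mathcal L=\operatorname{span}_{\mathbb R}\{\rho_j\},\qquad \mathcal Y=\mathcal A\mathcal P .$$

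The true probabilities are $p=\mathcal AP$. We measure $N_j$ independent copies of $\rho_j$, with $N=\sum_jN_j$, and record the frequencies $\hat p_{ij}$.

For $y\in\mathcal Y$ let $\mathcal F(y)=\{Q\in\mathcal P:\mathcal AQ=y\}$. We call $P$ *uniquely determined* if $\mathcal F(p)=\{P\}$.

**Assumption 1.** The probe states and kernels do not depend on $N$, and $N_j\ge\kappa N$ for all $j$ and some $\kappa>0$.

The static assumption of [1] asks that $N_j/N$ converge. Probe states whose limiting share is zero do not contribute to $B$, and after discarding them Assumption 1 holds for large $N$. All our statements concern the retained probe states. Unlike [1], we allow $p_{ij}\in\{0,1\}$, except in Proposition 1.

### 2.2 The range condition

Let $\theta_i=P_i-I/n$, let $X$ be the matrix whose rows are the $\rho_j$, and let $\bar y_i=(\hat p_{ij}-1/n)_j$. For kernels $S_i\ge0$ acting on $\mathbb H$, the estimate of [1] is $\hat E_i=I/n+\hat\theta_i$, where

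$$\hat\theta_i=(S_iX^T\hat W_iX+I)^{-1}S_iX^T\hat W_i\bar y_i,\qquad \hat W_i=\operatorname{diag}\Big(\frac{N_j}{\hat p_{ij}-\hat p_{ij}^2}\Big).\tag{1}$$

It is made physical by the correction of [2], which can be written as

$$\Phi(E)_i=T^{-1/2}(E_i)_+T^{-1/2},\qquad T=\sum_i(E_i)_+ .\tag{2}$$

Following [1], we call the MSE of a physical estimate its *final MSE*.

Let $W_i$ be $\hat W_i$ with $p$ in place of $\hat p$, and let $B=\lim X^TW_iX/N$. Although $B$ depends on $i$, its range is always $\mathcal L$. We therefore read $R(S_iB)$ as $S_i\mathcal L$ in all cases.

Ref. [1] shows that $\mathbb E\|\hat E_i-P_i\|^2=O(1/N)$ if and only if

$$\theta_i\in R(S_iB).\tag{3}$$

The final MSE inherits this scaling when (3) holds for all $i$. We write $\mathcal V$ for the set of detectors with this property. It is compact and contains $(I/n,\dots,I/n)$.

There is no loss in taking positive definite kernels. If $v=S_ia$ with $a\in\mathcal L$ and $v\perp\mathcal L$, then $\langle a,S_ia\rangle=0$, so $v=0$. Hence some inner product $\langle\cdot,(S_i')^{-1}\cdot\rangle$ makes $S_i\mathcal L$ orthogonal to $\mathcal L^\perp$. This gives $S_i\mathcal L\subseteq S_i'\mathcal L$, so replacing $S_i$ by $S'_i$ can only enlarge $\mathcal V$. We assume $S_i>0$ from now on, except in Proposition 1.

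### 2.3 Statistical and geometric tools

We use the Hellinger metrics

$$H^2(q,q')=\sum_{i,j}\Big(\sqrt{q_{ij}}-\sqrt{q'_{ij}}\Big)^2,\qquad H_N^2(q,q')=\sum_{i,j}N_j\Big(\sqrt{q_{ij}}-\sqrt{q'_{ij}}\Big)^2 .$$

They satisfy

$$\|q-q'\|\le2H(q,q'),\qquad \kappa NH^2\le H_N^2\le NH^2.\tag{4}$$

**Lemma 1.** For every detector and every $N$, the variable $\xi=H_N^2(\hat p,p)$ satisfies $\mathbb E\,e^{\xi/2}\le2^{M(n-1)}$. In particular $\mathbb E\,\xi\le C$.

*Proof.* Let $D$ be the relative entropy of the empirical distribution of $K$ samples on $n$ symbols from the true distribution. Agrawal [17, Theorem I.3] proved that $\mathbb E\,e^{tKD}\le(1-t)^{-(n-1)}$ for $0\le t<1$. Relative entropy dominates the squared Hellinger distance. Take $t=1/2$ and multiply over the probe states. $\square$

We also use four standard facts about semialgebraic sets [18,19].

- **(S1)** Sets defined by first-order formulas in polynomial inequalities are semialgebraic.
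- **(S2)** The domain of a semialgebraic map has a finite partition into semialgebraic embedded $C^1$ manifolds, on each of which the map is $C^1$.
- **(S3)** A nonempty semialgebraic set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$.
- **(S4)** A positive semialgebraic function on $(0,1]$ equals $c\,\varepsilon^\gamma(1+o(1))$ as $\varepsilon\to0$, for some $c>0$ and rational $\gamma$.

## 3 Regularization over physical detectors

### 3.1 Detectors selected by a kernel

Define the kernel penalty and the selection map

$$J(Q)=\sum_i\big\langle Q_i-I/n,\ S_i^{-1}(Q_i-I/n)\big\rangle,\qquad \sigma(y)=\operatorname*{arg\,min}_{Q\in\mathcal F(y)}J(Q).$$

The minimizer is unique by strict convexity, and $\sigma$ is semialgebraic by (S1). Write $P^\circ=\sigma(\mathcal AP)$ and $\mathcal S=\sigma(\mathcal Y)$. We call $P$ *selected* if $P\in\mathcal S$, that is, if $P=P^\circ$.

The next lemma describes $\mathcal S$ in a form comparable with (3). Conditions of this type are familiar in constrained Tikhonov regularization [20].

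**Lemma 2.** Let $\Pi_i$ be the projector onto the sum of the spaces $R(Q_i)$ over $Q\in\mathcal F(p)$. Then $P$ is selected if and only if there are $\Lambda,Z_1,\dots,Z_n\in\mathbb H$ such that, for all $i$,

$$\theta_i\in R(S_iB)+S_i(\Lambda+Z_i),\qquad \Pi_iZ_i\Pi_i\ge0,\qquad \operatorname{Tr}(Z_iP_i)=0.\tag{5}$$

The set $\mathcal S$ contains $\mathcal V$ and every uniquely determined detector.

*Proof.* Suppose (5) holds and $Q\in\mathcal F(p)$. We have $Q_i-P_i\perp\mathcal L$, $\sum_i(Q_i-P_i)=0$ and $Q_i=\Pi_iQ_i\Pi_i$. Therefore

$$J(Q)-J(P)\ge2\sum_i\langle S_i^{-1}\theta_i,Q_i-P_i\rangle=2\sum_i\operatorname{Tr}(Z_iQ_i)\ge0 .$$

Conversely, let $P$ be selected, and restrict the minimization to tuples with $Q_i=\Pi_iQ_i\Pi_i$. An average of finitely many suitable members of $\mathcal F(p)$ is strictly feasible for this problem, so the Karush–Kuhn–Tucker conditions hold at $P$. They provide $\Lambda\in\mathbb H$ and $A_i\in\mathcal L$ such that $Z_i=S_i^{-1}\theta_i-\Lambda-A_i$ satisfies the last two conditions in (5). The first then holds by the definition of $Z_i$.

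Condition (3) is the case $\Lambda=Z_i=0$. A uniquely determined detector is selected by definition. $\square$

### 3.2 Constrained kernel regularization

The direct physical version of (1) is the convex program

$$\tilde P=\operatorname*{arg\,min}_{Q\in\mathcal P}\ \big\{H_N^2(\hat p,\mathcal AQ)+J(Q)\big\}.\tag{6}$$

With $q=\mathcal AQ$, the first term is a least squares cost with weights $N_j/(\sqrt{\hat p_{ij}}+\sqrt{q_{ij}})^2$, and it remains finite at zero counts.

The estimate $\tilde P$ is always selected, since it minimizes $J$ among detectors with the same probabilities. The triangle inequality gives

$$H_N^2(\hat p,q)\ge\tfrac12H_N^2(q,p)-\xi .\tag{7}$$

Comparing the costs of $\tilde P$ and $P$, we obtain

$$H_N^2(\mathcal A\tilde P,p)\le4\xi+2\max_{\mathcal P}J.\tag{8}$$

Thus (6) always estimates the probabilities well. It may estimate the detector poorly, because $\sigma$ need not be Lipschitz.

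### 3.3 Logarithmic regularization

Put $\mathcal Y_0=\mathcal Y$. Given $\mathcal Y_k$, let $\mathcal Y_{k+1}$ consist of those $y\in\mathcal Y_k$ that have no neighborhood in $\mathcal Y_k$ on which $\sigma$ is Lipschitz.

**Lemma 3.** The sets $\mathcal Y_k$ are compact and semialgebraic, and $\dim\mathcal Y_{k+1}<\dim\mathcal Y_k$ whenever $\mathcal Y_k\neq\emptyset$. If $p\in\mathcal Y_k\setminus\mathcal Y_{k+1}$, there is $K_p$ such that

$$\|\sigma(z)-\sigma(p)\|\le K_p\|z-p\|\qquad\text{for all }z\in\mathcal Y_k.$$

*Proof.* By induction, $\mathcal Y_{k+1}$ is semialgebraic by (S1), and it is compact because its complement in $\mathcal Y_k$ is relatively open.

Partition $\mathcal Y_k$ into manifolds $A_1,\dots,A_r$ as in (S2). Suppose $y\in A_l$ lies in none of the sets $\overline{A_{l'}}\setminus A_{l'}$. Then $\mathcal Y_k$ coincides with $A_l$ near $y$, so $\sigma|_{\mathcal Y_k}$ is Lipschitz near $y$. Hence $\mathcal Y_{k+1}\subseteq\bigcup_l(\overline{A_l}\setminus A_l)$, and (S3) gives the dimension bound.

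The last inequality holds near $p$ by definition, and away from $p$ because $\sigma$ is bounded. $\square$

Let $\mathcal Y_0,\dots,\mathcal Y_{m-1}$ be the nonempty sets of this chain, so that $m\le M(n-1)+1$. Put $\mathcal S_k=\sigma(\mathcal Y_k)$. For nonempty $\mathcal T\subseteq\mathcal P$ define

$$\ell_{\mathcal T}(Q)=\log\big(1+N\operatorname{dist}^2(Q,\mathcal T)\big).$$

Our estimator is any minimizer

$$\hat P\in\operatorname*{arg\,min}_{Q\in\mathcal P}\Big\{H_N^2(\hat p,\mathcal AQ)+4\sum_{k=0}^{m-1}\ell_{\mathcal S_k}(Q)+4(m+1)\,\ell_{\mathcal V}(Q)\Big\}.\tag{9}$$

A minimizer exists by compactness. The sets in (9) depend only on the probe states and kernels, and can in principle be found beforehand by quantifier elimination.

The logarithm lets us use all these sets at once. A set containing the true detector holds the estimate within distance of order $N^{-1/2}$. For a set at positive distance from it, the penalty varies near the true detector by an amount bounded independently of $N$.

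## 4 Characterizing the final MSE

### 4.1 On the set of detectors with scaling $O(1/N)$

**Theorem 1.** Under Assumption 1, for I.C. or I.I. probe states, the estimator (9) has the following properties.

1. For every detector $P$ and every $N$,
$$\mathbb E\|\hat P-P^\circ\|^2\le C_P/N .$$
2. The final MSE $\mathbb E\|\hat P-P\|^2$ is $O(1/N)$ if and only if (5) holds. Otherwise it equals $\|P-P^\circ\|^2+O(N^{-1/2})$, and this limit is positive.
3. The constant $C_P$ can be chosen uniformly on $\mathcal V$. For each $L$, it can also be chosen uniformly on the detectors satisfying $\|Q-P\|\le L\,H(\mathcal AQ,\mathcal AP)$ for all $Q\in\mathcal P$.
4. No estimator has MSE tending to zero at every point of a set of detectors that strictly contains $\mathcal S$.

*Proof.* The detectors $P$ and $P^\circ$ produce the same distribution of data. In proving parts 1 and 3 we may therefore assume $P=P^\circ$. Put

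$$\xi=H_N^2(\hat p,p),\qquad w=H_N^2(\mathcal A\hat P,p).$$

By (4), $N\|\mathcal A\hat P-p\|^2\le4w/\kappa$. All inequalities (10)–(14) below hold for every data array $\hat p$.

Let $\mathcal T$ run through $\mathcal S_0,\dots,\mathcal S_{m-1},\mathcal V$, and let $a_{\mathcal T}$ be its weight in (9). Each $\mathcal T$ equals $\sigma(\mathcal Z)$ for a nonempty compact set $\mathcal Z\subseteq\mathcal Y$. For $\mathcal V$ this follows from Lemma 2, with $\mathcal Z=\mathcal A\mathcal V$. Comparing the costs of $\hat P$ and $P$ and using (7) gives

$$\frac w2+\sum_{\mathcal T}a_{\mathcal T}\big[\ell_{\mathcal T}(\hat P)-\ell_{\mathcal T}(P)\big]\le2\xi .\tag{10}$$

*Step 1: no penalty can decrease by much.* We claim that for each $\mathcal T$,

$$\ell_{\mathcal T}(P)-\ell_{\mathcal T}(\hat P)\le C_P+\log(1+w).\tag{11}$$

If $p\in\mathcal Z$, then $P\in\mathcal T$ and $\ell_{\mathcal T}(P)=0$, so (11) is clear. Otherwise $\eta=\operatorname{dist}(p,\mathcal Z)>0$. Every $Q\in\mathcal T$ satisfies

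$$\eta\le\|\mathcal AQ-p\|\le C\|Q-\hat P\|+\|\mathcal A\hat P-p\|.$$

Hence $N\eta^2\le C\big(N\operatorname{dist}^2(\hat P,\mathcal T)+w\big)$. Since $\mathcal P$ is bounded,

$$e^{\ell_{\mathcal T}(P)}\le C_P(1+N\eta^2)\le C_P\,e^{\ell_{\mathcal T}(\hat P)}(1+w),$$

which proves (11).

*Step 2: a single penalty controls the error.* Suppose $p\in\mathcal Z$ and $\|\sigma(z)-\sigma(p)\|\le K\|z-p\|$ for all $z\in\mathcal Z$. For $Q\in\mathcal T$,

$$\|\hat P-P\|\le\|\hat P-Q\|+K\|\mathcal AQ-p\|\le(1+CK)\|\hat P-Q\|+K\|\mathcal A\hat P-p\| .$$

Taking the infimum over $Q$ and squaring gives

$$1+N\|\hat P-P\|^2\le C_K\big(e^{\ell_{\mathcal T}(\hat P)}+w\big).\tag{12}$$

*Step 3: parts 1 and 2.* Let $k$ be the largest index with $p\in\mathcal Y_k$. Then $\ell_{\mathcal S_k}(P)=0$. Keep this term in (10) and apply (11) to all the others. The total weight is $8m+4$, and $(8m+4)\log(1+w)\le w/4+C$. Thus

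$$\frac w4+4\,\ell_{\mathcal S_k}(\hat P)\le2\xi+C_P .\tag{13}$$

Both terms on the left are nonnegative, so $w\le8\xi+C_P$ and $e^{\ell_{\mathcal S_k}(\hat P)}\le C_Pe^{\xi/2}$. By Lemma 3, (12) applies with $\mathcal T=\mathcal S_k$. It gives

$$N\|\hat P-P\|^2\le C_P\,e^{\xi/2},$$

and Lemma 1 proves part 1.

For an arbitrary detector $P$, the triangle inequality in $L^2$ now gives

$$\Big|\big(\mathbb E\|\hat P-P\|^2\big)^{1/2}-\|P-P^\circ\|\Big|\le(C_P/N)^{1/2}.$$

Together with Lemma 2, this proves part 2.

*Step 4: part 3.* The inequality $1+(a+b)^2\le2(1+a^2)(1+b^2)$ gives, for every $\mathcal T$,

$$\ell_{\mathcal T}(P)-\ell_{\mathcal T}(\hat P)\le\log2+\log\big(1+N\|\hat P-P\|^2\big).\tag{14}$$

Let $P\in\mathcal V$. Since $S_i\mathcal L\cap\mathcal L^\perp=\{0\}$, the linear map $\mathcal A$ is injective on $\prod_iS_i\mathcal L$. Hence $\sigma$ is Lipschitz on $\mathcal A\mathcal V$, and (12) holds for $\mathcal T=\mathcal V$ with a constant independent of $P$. The right side of (14) is then at most $C+\ell_{\mathcal V}(\hat P)+\log(1+w)$. Applying this to the $m$ sets $\mathcal S_k$ in (10) yields

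$$\frac w2+4(m+1)\ell_{\mathcal V}(\hat P)\le2\xi+4m\big[C+\ell_{\mathcal V}(\hat P)+\log(1+w)\big].$$

Therefore $w/4+4\ell_{\mathcal V}(\hat P)\le2\xi+C$. We conclude as in Step 3, with constants independent of $P$.

A detector in the second class of part 3 is uniquely determined and satisfies $N\|\hat P-P\|^2\le L^2w/\kappa$. Then (10) and (14) give $w\le8\xi+C_L$, and Lemma 1 gives the uniform bound.

*Step 5: part 4.* If $P\notin\mathcal S$, then $P$ and $P^\circ\in\mathcal S$ are distinct and produce the same distribution of data. An estimator cannot converge to both. $\square$

**Remark 1.** Part 4 applies to all functions of the data, so it includes the adaptive kernels considered in [1]. Such a kernel may change which member of $\mathcal F(y)$ is recovered, but it cannot recover a second one.

**Remark 2.** The convex program (6) suffices outside an exceptional set. If $p\notin\mathcal Y_1$, then $\tilde P=\sigma(\mathcal A\tilde P)$, (4), (8) and Lemmas 1 and 3 give $\mathbb E\|\tilde P-P^\circ\|^2=O(1/N)$. Hence parts 1 and 2 hold for $\tilde P$ at almost every $p\in\mathcal Y$. Section 5.1 shows that the exception cannot be removed.

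**Remark 3.** If the term $\ell_{\mathcal V}$ is omitted, the proof of part 1 only needs a semialgebraic map $\sigma$ with $\sigma(y)\in\mathcal F(y)$. One may take the center of the smallest ball containing $\mathcal F(y)$, which lies in $\mathcal F(y)$ by convexity. If $r(y)$ is its radius, the worst MSE over $\mathcal F(y)$ is then at most $(r(y)+C_yN^{-1/2})^2$ for every $y$. This is asymptotically the best possible. Any estimator has the same mean throughout $\mathcal F(y)$, so its worst squared bias there is at least $r(y)^2$.

### 4.2 On the best scaling near a uniquely determined detector

The constant in Theorem 1 depends on $P$. We now show that such dependence cannot be avoided in general, and that the fast scaling at $P$ costs nothing in the order of the error near $P$.

Let $K_i$ be the projector onto $\ker P_i$. Let $D_i$ be the sum of the spaces $R(\rho_j)$ over those $j$ with $p_{ij}=0$. Positivity gives $D_i\subseteq\ker P_i$. Define

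$$s=\sum_i(\dim\ker P_i-\dim D_i),$$

$$\mathcal C(P)=\Big\{\Delta\in\mathbb H^n:\ \sum_i\Delta_i=0,\ \ \mathcal A\Delta=0,\ \ K_i\Delta_iK_i\ge0,\ \ \Delta_iD_i=\{0\}\ \text{ for all } i\Big\}.$$

**Theorem 2.** Let Assumption 1 hold, and let $P$ be uniquely determined with at least two nonzero elements. There is a rational $\gamma\in[2^{-s},1]$, independent of the kernels, with the following properties.

1. For all $Q\in\mathcal P$ and all $N$,
$$\mathbb E_Q\|\hat P-Q\|^2\le C_P\big(N^{-1}+H^2(\mathcal AQ,p)\big)^\gamma .$$
The same bound holds for $\tilde P$.
2. There is $c_P>0$ such that every estimator $\check P$ satisfies
$$\sup_{Q:\ H^2(\mathcal AQ,p)\le1/N}\mathbb E_Q\|\check P-Q\|^2\ge c_PN^{-\gamma}.$$
3. If $\mathcal C(P)=\{0\}$, then $\gamma=1$. Otherwise $\gamma\le1/2$.

The bound $2^{-s}$ follows Sturm's argument [11], and part 3 adapts the tangent cone argument of [10]. The additional point is the condition $\Delta_iD_i=\{0\}$, whose effect must survive the normalization that restores completeness.

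*Proof.* Let

$$\omega(\varepsilon)=\max\{\|Q-P\|:Q\in\mathcal P,\ H(\mathcal AQ,p)\le\varepsilon\}.$$

This function is positive, nondecreasing and semialgebraic. By compactness and unique determination, it tends to zero with $\varepsilon$. By (S4), there is a rational $\gamma>0$ such that

$$\omega(\varepsilon)\ge c_P\varepsilon^\gamma\quad(0<\varepsilon\le1),\qquad \|Q-P\|\le C_PH(\mathcal AQ,p)^\gamma\quad(Q\in\mathcal P).\tag{15}$$

For $0\le A\le I$ and $Z\ge0$ we will use

$$\|AZ\|^2\le\operatorname{Tr}(AZ^2)\le\|Z\|\operatorname{Tr}(AZ).\tag{16}$$

In particular, $\|Q_i\rho_j\|\le H(\mathcal AQ,p)$ whenever $p_{ij}=0$.

*The bound $\gamma\le1$.* Suppose some $P_i$ is not a multiple of $I$. Choose $G\in\mathbb H$ not commuting with it, and put $Q_l=e^{\mathrm itG}P_le^{-\mathrm itG}$ for all $l$. The numbers $\sqrt{\operatorname{Tr}(Q_l\rho_j)}=\|P_l^{1/2}e^{-\mathrm itG}\rho_j^{1/2}\|$ are Lipschitz in $t$. If instead all elements are multiples of $I$, transfer $tI$ between two nonzero elements. In both cases $H(\mathcal AQ,p)=O(t)$ while $\|Q-P\|$ has exact order $t$.

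*The bound $\gamma\ge2^{-s}$.* Write $H=H(\mathcal AQ,p)$. Suppose that subspaces $U_i\supseteq R(P_i)$, with projectors $\Gamma_i$, and a number $\beta\in(0,1]$ satisfy

$$\|Q_i(I-\Gamma_i)\|\le C_PH^\beta\qquad\text{for all }Q\in\mathcal P\text{ and all }i.\tag{17}$$

By (16), this is true for $U_i=D_i^\perp$ and $\beta=1$.

Within the space of Hermitian tuples supported on the $U_i$, let $\mathcal M$ be the affine set of tuples with sum $I$ and probabilities $p$. Its only positive semidefinite member is $P$. The tuple $(\Gamma_iQ_i\Gamma_i)_i$ is within $C_PH^\beta$ of $Q$. It therefore satisfies the linear equations of $\mathcal M$ up to $C_PH^\beta$, and so $\operatorname{dist}(Q,\mathcal M)\le C_PH^\beta$.

If $U_i=R(P_i)$ for all $i$, then $P$ is interior to the positive semidefinite cone of this space. Hence $\mathcal M=\{P\}$ and $\gamma\ge\beta$.

Otherwise $\mathcal M$ misses the interior of the cone. Separation gives a nonzero tuple $Z\ge0$, supported on the $U_i$, with $\langle Z,\cdot\rangle\le0$ on $\mathcal M$. This functional is then constant on $\mathcal M$, and it is nonnegative at $P$, so it vanishes on $\mathcal M$. Thus $Z_iP_i=0$ and $\sum_i\operatorname{Tr}(Z_iQ_i)\le C_PH^\beta$. By (16), inequality (17) holds for the subspaces $U_i\cap\ker Z_i$ with exponent $\beta/2$. Each such step lowers $\sum_i\dim U_i$, so there are at most $s$ steps.

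*Part 1.* The detector $P$ is selected, so (13) gives $H_N^2(\mathcal A\hat P,p)\le8H_N^2(\hat p,p)+C_P$ for every data array. By (8), the same holds for $\tilde P$. Lemma 1, applied to $Q$, gives

$$\mathbb E_QH_N^2(\hat p,p)\le C+2NH^2(\mathcal AQ,p).$$

Hence $\mathbb E_QH^2(\mathcal A\hat P,p)\le C_P(N^{-1}+H^2(\mathcal AQ,p))$, and likewise for $\tilde P$. Apply (15) to the estimate and to $Q$, and use Jensen's inequality with $\gamma\le1$.

*Part 2.* Choose $Q$ attaining $\omega(N^{-1/2})$. Let $H_j^2$ be the contribution of $\rho_j$ to $H^2(\mathcal AQ,p)$. The Hellinger affinity of the two data distributions is

$$\prod_j(1-H_j^2/2)^{N_j}\ge1-\tfrac12NH^2(\mathcal AQ,p)\ge\tfrac12 .$$

By the Cauchy–Schwarz inequality, their pointwise minimum has mass at least $1/8$. Since $\|\check P-P\|^2+\|\check P-Q\|^2\ge\|P-Q\|^2/2$, one of the two MSEs is at least $\omega(N^{-1/2})^2/32$. Now use (15).

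*Part 3.* Suppose $\gamma<1$. There are detectors $Q^\nu\ne P$ with $H(\mathcal AQ^\nu,p)=o(\|Q^\nu-P\|)$. Let $\Delta$ be a limit point of $(Q^\nu-P)/\|Q^\nu-P\|$. It has norm one and sum zero, and $K_i\Delta_iK_i\ge0$. Also $\mathcal A\Delta=0$ by (4), and $\Delta_iD_i=\{0\}$ by (16). Thus $\mathcal C(P)\ne\{0\}$.

Conversely, let $0\ne\Delta\in\mathcal C(P)$. Let $\mu$ be the smallest nonzero eigenvalue among the $P_i$. For $0<t\le\mu/(2\|\Delta\|)$ put

$$A_i=P_i+t\Delta_i+(2/\mu)t^2\Delta_i^2 .$$

For a vector $v$, write $u=(I-K_i)v$. The condition $K_i\Delta_iK_i\ge0$ gives $v^\dagger\Delta_iv\ge2\operatorname{Re}(u^\dagger\Delta_iv)-u^\dagger\Delta_iu$. Therefore

$$v^\dagger A_iv\ge\frac\mu2\|u\|^2-2t\|u\|\|\Delta_iv\|+\frac2\mu t^2\|\Delta_iv\|^2\ge0 .$$

Moreover $T=\sum_iA_i=I+O(t^2)$ and $T\ge I$. Hence $Q_i=T^{-1/2}A_iT^{-1/2}$ defines a detector with $Q=P+t\Delta+O(t^2)$. Put $q=\mathcal AQ$.

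If $p_{ij}>0$, then $\mathcal A\Delta=0$ gives $\sqrt{q_{ij}}-\sqrt{p_{ij}}=O(t^2)$. If $p_{ij}=0$, then $A_i\rho_j=0$, and so

$$\sqrt{q_{ij}}=\big\|A_i^{1/2}(T^{-1/2}-I)\rho_j^{1/2}\big\|=O(t^2).$$

Thus $H(q,p)=O(t^2)$ while $\|Q-P\|$ has exact order $t$. By (15), $\gamma\le1/2$. $\square$

### 4.3 On the final MSE of the two-stage estimator

We return to the estimator (1)–(2) and to the case left open in the remark following Theorem 1 of [1]. On data for which these formulas are undefined, we let the procedure return an arbitrary detector.

**Proposition 1.** Let $S_i\ge0$ and $0<p_{ij}<1$, and let $N_j/N=\eta_j+O(N^{-1/2})$ with $\eta_j>0$. Put

$$\theta_i^\infty=\lim_{t\to\infty}(tS_iB+I)^{-1}tS_iB\,\theta_i,\qquad E_i^\infty=I/n+\theta_i^\infty .$$

If $\sum_i(E_i^\infty)_+$ is invertible, then $\mathbb E\|\Phi(\hat E)-\Phi(E^\infty)\|^2=O(1/N)$. Hence the final MSE of the $i$-th element is $O(1/N)$ if $\Phi(E^\infty)_i=P_i$. Otherwise it tends to $\|\Phi(E^\infty)_i-P_i\|^2>0$.

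For Tikhonov kernels $S_i=cI$ with $c>0$, invertibility is automatic, and the total final MSE has a positive limit whenever $P\notin\mathcal V$.

*Proof.* Put $G=XS_i^{1/2}$, $V=\hat W_i/N$ and $\varepsilon=1/N$. Then (1) becomes

$$\hat\theta_i=S_i^{1/2}(G^TVG+\varepsilon I)^{-1}G^TV\bar y_i .$$

The inverse is needed only on $R(G^T)$, where $G^TVG$ is positive definite. The right side is therefore a smooth function of $(V,\bar y_i,\varepsilon)$ near $(\lim W_i/N,X\theta_i,0)$, and its value at that point is $\theta_i^\infty$.

The map $\Phi$ is Lipschitz near $E^\infty$. For large $N$ and $\hat p$ in a fixed neighborhood of $p$, we obtain

$$\|\Phi(\hat E)-\Phi(E^\infty)\|=O\big(\|\hat p-p\|+N^{-1/2}\big).$$

Outside that neighborhood the same bound holds because $\mathcal P$ is bounded. Squaring and taking expectations proves the first claim.

For Tikhonov kernels, $\theta_i^\infty$ is the orthogonal projection of $\theta_i$ onto $\mathcal L$. Hence $\sum_iE_i^\infty=I$, and $T\ge I$ in (2). If $P\notin\mathcal V$, it follows that

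$$\|\Phi(E^\infty)\|^2\le\|E^\infty\|^2=d/n+\|\theta^\infty\|^2<d/n+\|\theta\|^2=\|P\|^2 .$$

Thus $\Phi(E^\infty)\ne P$. $\square$

## 5 Examples

Suppose a subspace $\mathcal K\subset\mathbb H$ contains no nonzero positive semidefinite matrix. By separation, $\mathcal K^\perp$ contains a positive definite matrix, so it has a basis of full-rank states. In the first two examples we use such a basis as the probe states.

### 5.1 A detector that separates the three estimators

This example is modeled on Sturm's chain [11]. Take $n=2$, $d\ge2$ and $S_i=I$. Use the basis $|0\rangle,\dots,|d-1\rangle$, with the convention $|d\rangle=|0\rangle$. Let

$$P_1=\tfrac14|0\rangle\langle0|,\qquad G_k=|0\rangle\langle k|+|k\rangle\langle0|+|k+1\rangle\langle k+1|\quad(1\le k\le d-1),$$

with $P_2=I-P_1$ and $\mathcal K=\operatorname{span}\{G_k\}$.

Suppose $a|0\rangle\langle0|+\sum_kx_kG_k\ge0$. Its diagonal entry at $|1\rangle$ is zero, which forces $x_1=0$, then $x_2=0$, and so on. Taking $a=0$ shows that $\mathcal K$ is admissible. Taking $a=1/4$ shows that $P$ is uniquely determined. All $p_{ij}$ lie in $(0,1)$.

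With $g=2^{1-d}$ and equal resource shares, the final MSEs are as follows.

| Estimator | Final MSE at $P$ |
|---|---|
| Two-stage estimator (1)–(2) | tends to a positive constant |
| Constrained convex estimator (6) | exact order $N^{-g}$ |
| Logarithmic estimator (9) | $O(1/N)$ |

The first row follows from Proposition 1, since $\langle\theta_1,G_{d-1}\rangle=-1/4$ shows that $\theta_1\notin\mathcal L$. The last row is Theorem 1. The upper bound in the second row is Theorem 2 with $s=d-1$.

To prove the lower bound, let $t=N^{-1/2}$ and $x_k=t^{2^{-k}}/(4d)$ for $0\le k\le d-1$. Put

$$Q_1=P_1+x_0|1\rangle\langle1|+\sum_{k=1}^{d-1}x_kG_k,\qquad Q_2=I-Q_1 .$$

Since $\sum_{k\ge1}x_k^2/x_{k-1}\le1/4$, a Schur complement shows that $Q_1\ge0$. Thus $Q$ is a detector for large $N$. The inner products of $\theta_1$ with $|1\rangle\langle1|$ and with every $G_k$ are negative. Hence, for some $c>0$ and large $N$,

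$$\|\mathcal AQ-p\|=O(t),\qquad J(Q)\le J(P)-ct^g .$$

For a constant $b$ to be chosen, put $A=(1-bt)P+bt\,(I/2,I/2)$ and $Q^*=(Q+A)/2$. By (4), (8), Lemma 1 and Markov's inequality, the event

$$\mathcal E=\{\|\mathcal A\tilde P-\mathcal AQ^*\|\le C_0t\}$$

has probability at least $1/2$ under $Q^*$, with $C_0$ independent of $b$.

Let $\Delta$ be the orthogonal projection of $\tilde P-Q^*$ onto $\mathcal L\times\mathcal L$. It has sum zero, and on $\mathcal E$ it satisfies $\|\Delta\|\le C_1t$. Choose $b=4C_1$. Then $A+2\Delta$ is a detector within $O(t)$ of $P$, and $(Q+A+2\Delta)/2$ has the same probabilities as $\tilde P$. Since $\tilde P$ is selected and $J$ is convex,

$$J(\tilde P)\le\tfrac12J(Q)+\tfrac12J(A+2\Delta)\le J(P)-\tfrac c2t^g+O(t).$$

As $J$ is Lipschitz on $\mathcal P$, we have $\|\tilde P-P\|\ge c't^g$ on $\mathcal E$ for large $N$.

Finally, $\|\mathcal AQ^*-p\|=O(t)$ and all $p_{ij}>0$. The likelihood ratio of $Q^*$ to $P$ therefore has second moment at most $\exp(O(Nt^2))=O(1)$ under $P$. By the Cauchy–Schwarz inequality, the probability of $\mathcal E$ under $P$ is bounded away from zero. This gives $\mathbb E_P\|\tilde P-P\|^2\ge c''N^{-g}$.

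### 5.2 Rank-one detectors

Condition (3) can also fail for typical detectors of practical interest. For $d\ge4$, Chen et al. [6] constructed a subspace $\mathcal K$ of dimension $d^2-5d+6$ in which every nonzero matrix has at least two positive and two negative eigenvalues. This gives $5d-6$ probe states.

If $P_i$ has rank one and $Q_i\ge0$, then $Q_i-P_i$ has at most one negative eigenvalue. The matrices of norm one with this property form a compact set disjoint from $\mathcal K$. This standard argument (compare [7]) gives $\|Q-P\|\le C\|\mathcal AQ-p\|$. By Theorem 1, the final MSE is $O(1/N)$ uniformly over all detectors with rank-one elements.

For rank-one projective measurements, however, the matrices $\theta_1=|\psi\rangle\langle\psi|-I/d$ span a space of dimension $d^2-1>5d-6$. For any fixed kernel, (3) imposes a nontrivial polynomial equation on $\psi$. It therefore fails for almost every such measurement.

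### 5.3 The effect of zero probabilities

Let $n=d\ge2$, $P_i=|i\rangle\langle i|$ and $\rho_j=(1-\varepsilon)|j\rangle\langle j|+\varepsilon I/d$, where $1\le i,j\le d$ and $0\le\varepsilon<1$. The probabilities determine the diagonals of the elements, so $P$ is uniquely determined.

If $\varepsilon=0$, the condition $\Delta_iD_i=\{0\}$ makes $\Delta_i$ a multiple of $P_i$, and $\mathcal A\Delta=0$ then makes it zero. Hence $\gamma=1$.

If $\varepsilon>0$, take $\Delta_1=-\Delta_2=|1\rangle\langle2|+|2\rangle\langle1|$ and all other components zero. This tuple belongs to $\mathcal C(P)$, so $\gamma\le1/2$. The $2\times2$ minors of $Q_i$ bound its off-diagonal entries by $C\,H(\mathcal AQ,p)^{1/2}$, so $\gamma=1/2$.

Neither (3) nor the detector analogue of the criterion in [10] distinguishes these two cases, because both depend on the probe states only through $\mathcal L$.

## 6 Conclusion

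We have extended the scaling $O(1/N)$ in regularized QDT from the range condition of [1] to condition (5), which no estimator can weaken. One physical estimator achieves this for all selected detectors, with a uniform bound on the previously known range. It also attains the local minimax rate at uniquely determined detectors with at least two nonzero elements. A convex program gives the same scaling for almost all outcome probabilities. Whether the remaining cases admit a computationally efficient method is left open.
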